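\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{hyperref}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\identity}{\mathbbm{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\rep}{\mathrm{rep}}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The Capacity of Quantum Relay Channels Is Discontinuous}
\author{Claude}
\date{Autonomous unpublished manuscript}

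\begin{document}
\maketitle

\begin{abstract}
We study finite-dimensional memoryless quantum relay channels, where the relay may keep a quantum memory and there is no feedback or prior entanglement. We show that the capacity is not a continuous function of the channel. For every $\varepsilon>0$, we construct a Hadamard relay channel with a binary destination output whose capacity under depolarizing noise drops from at least $1-\varepsilon$ to at most $\frac12+\varepsilon$ at a positive critical noise level. If the destination is instead reached only through a noiseless qubit pipe from the relay, the quantum capacity drops from exactly one to exactly zero. The effect survives perturbation. On a convex set of channels with nonempty interior, the capacity omits the interval $(\frac12+\varepsilon,1-\varepsilon)$, and its discontinuities have Hausdorff codimension at most one. On an open subset, the capacity is at most $\varepsilon$, yet an arbitrarily slowly growing number of EPR pairs between the sender and the relay raises it to $1-\varepsilon$. These channels multiply the entanglement they are given, while no-cloning prevents them from reliably supplying the first pairs. Classical relay channels have no such robust transition: we prove that their capacity is continuous on a dense, open, connected set.
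\end{abstract}

\section{Introduction}
A relay extends the range of a communication system. A quantum relay can do more than read and repeat, as it may store quantum systems and become entangled with the other terminals. No single-letter capacity formula is known for the general relay channel, even in the classical model \cite{vdM,CEG}. One may still expect the capacity to depend \emph{continuously} on the channel. A physical channel is only known to finite precision, and continuity is what allows an approximate model to predict a rate. For point-to-point quantum channels, Leung and Smith \cite{LS} proved that the classical, private, and quantum capacities are all continuous, despite the regularization in their formulas.

Savov et al. \cite{SWV} studied relay channels with classical inputs and quantum outputs. Pereg \cite{Pereg} introduced the fully quantum model, in which one channel acts jointly on the transmissions of the sender and the relay, and the relay carries a quantum system from each time step to the next. He derived three achievable rates and gave a single-letter formula for Hadamard relay channels. Quantum information transmission through a relay is treated in \cite{PDB,IP1,IP2}, and classical relay channels with entangled transmitters in \cite{MP}.

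Discontinuous capacities are known under other reliability requirements. They occur for arbitrarily varying channels \cite{BN}, and for networks with several messages under the maximal error criterion \cite{NEL,LE}. The latter results belong to the study of edge removal, which asks whether a link of vanishing rate can have a nonvanishing effect (see also \cite{KK}). Leung et al. \cite{LOW} pointed out a possible continuity problem for quantum networks in which neighbors are granted free entanglement. To our knowledge, no discontinuity was known for an unassisted, finite-dimensional, memoryless channel with a single message and vanishing error. The recent uncomputability theorem for the point-to-point quantum capacity \cite{Unc} is an obstruction of a different kind, since that capacity is continuous.

We show that the capacity of the fully quantum relay channel is discontinuous, and that the discontinuity cannot be removed by perturbing the channel. We construct an explicit Hadamard relay channel and mix it with a small amount of \emph{arbitrary} noise. Every resulting channel is in one of two phases. In one, the capacity is close to one bit. In the other, it is at most about half a bit. For the associated quantum repeater, the quantum capacity is exactly one in the first phase and exactly zero in the second. Both phases contain open sets, so every path between them within this family crosses a jump. In particular, a jump occurs at a positive level of depolarizing noise. It follows that a large class of entropic formulas cannot express the capacity, even with regularization and unbounded auxiliary systems. We complement this with a continuity theorem, which excludes such a separation into phases for classical relay channels.

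Our channel tests whether the sender and the relay have submitted $r$ EPR pairs. If so, it delivers one bit to the destination and teleports $2r$ qubits to the relay. Given an initial stock of entanglement, the transmitters can correct the noise and renew the stock indefinitely. Without a stock, they may pass the test by luck, but the sender cannot learn whether they did. We prove that if they can ever reach a fidelity slightly above one half, then they can reliably build a stock. A no-cloning argument shows that a little noise can keep them below this threshold for all time.

The ingredients have a history. Leditzky et al. \cite{LALS} used channels that become noiseless when the transmitters pass a test. Borrowing entanglement and returning it is the idea of catalytic error correction \cite{BDH}. The no-cloning argument goes back to Bennett et al. \cite{BDS}, and we use it in the form of the extendible channels of Kaur et al. \cite{KDWW}. Our continuity theorem adapts the channel simulation argument of \cite{LS}. The new point is that an extendible channel can still \emph{amplify} entanglement, and that this forces a gap in the values of the capacity.

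Sections~\ref{sec:def} and \ref{sec:coding} define the channels and the codes. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives two examples with exact capacity values, and Section~\ref{sec:disc} discusses them. The proofs are in the appendices.

\section{Definitions and Channel Model}
\label{sec:def}

\subsection{Notation, States, and Information Measures}
All systems have finite dimension, and logarithms are to base $2$. We write $H(A)$, $H(A|B)$, and $I(A;B)$ for the quantum entropy, conditional entropy, and mutual information. The coherent information is $I(A\rangle B)=-H(A|B)$, and $h$ is the binary entropy function. For registers $V,V'$ with equally many qubits, $\Phi_{VV'}$ denotes the projector onto the product of EPR pairs between corresponding qubits. The \emph{fidelity} of a state $\rho_{VV'}$ is $\Tr(\Phi_{VV'}\rho_{VV'})$. Standard facts that we use without comment can be found in \cite{Wilde}.

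\subsection{Channel Model}
Following \cite{Pereg}, a quantum relay channel is a completely positive trace-preserving map $\cN_{AD\to BE}$, used without memory. The sender, Alice, transmits $A$, and the destination, Bob, receives $B$. The relay transmits $D$ and then receives $E$. The \emph{relay marginal} is $\cM_{AD\to E}=\Tr_B\circ\cN$.

The channels on fixed systems form a compact convex set. For a convex set of channels, ``open'' and ``interior'' are understood relative to its affine hull. The interior of the set of all channels consists of those with a positive definite Choi matrix.

\subsection{Special Cases}
A \emph{Hadamard relay channel} measures $AD$, gives the outcome to the relay, and prepares $B$ according to that outcome \cite[Def.~2]{Pereg}. With any relay channel $\cN$ we also associate the \emph{repeater channel}
\begin{align}
\cN^{\rep}=\cM_{AD\to E}\otimes\mathrm{id}_{D_0\to B_0},
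\end{align}
where $D_0$ and $B_0$ are qubits. Here Bob receives only $B_0$, through a noiseless pipe from the relay.

\begin{definition}[see \cite{KDWW}]
A channel $\cM_{AD\to E}$ is \emph{$k$-extendible} if there is a channel $\widehat\cM$ from $AD^{[1]}\cdots D^{[k]}$ to $E^{[1]}\cdots E^{[k]}$ such that, for every $j$,
\begin{align}
\Tr_{\{E^{[l]}:\,l\ne j\}}\circ\widehat\cM
=\cM_{AD^{[j]}\to E^{[j]}}\circ\Tr_{\{D^{[l]}:\,l\ne j\}}.
\label{eq:ext}
\end{align}
\end{definition}
Mixtures and tensor products of $k$-extendible channels are $k$-extendible.

We now define our main channel. Throughout, $r\ge7$ is an integer, and
\begin{align}
d=2^r,\qquad \theta=\frac12+\frac1{2r}.
\end{align}
Let $A=XTS$ and $D=T'S'$. Here $X$ is one qubit, the test registers $T,T'$ have $r$ qubits each, and $S,S'$ have $2r$ qubits each. The output $B$ is one qubit and $E$ has $4r+1$ qubits. To \emph{announce} a pair $(y_0,y_1)\in\{0,1\}\times\{0,1\}^{4r}$ means to output $\proj{y_0}_B\otimes\proj{y_0,y_1}_E$.

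\begin{definition}[Gated relay channel]
The channel $\cP$ discards $TT'$, measures $X$ in the computational basis with outcome $y_0$, measures $SS'$ in the Bell basis with outcome $y_1$, and announces $(y_0,y_1)$. The channel $\cU$ discards its input and announces a uniformly random pair. The \emph{gated relay channel} is
\begin{align}
\cG(\rho)=\cP\big(\Phi_{TT'}\,\rho\,\Phi_{TT'}\big)
+\cU\big((\identity-\Phi_{TT'})\,\rho\,(\identity-\Phi_{TT'})\big).
\end{align}
We say that the test \emph{passes} in the first branch and \emph{fails} in the second.
\end{definition}

Let $\mathfrak H$ be the convex set of channels that measure $AD$ with any POVM indexed by pairs $(y_0,y_1)$ and announce the outcome. Its members, including $\cP$, $\cU$, and $\cG$, are Hadamard relay channels. We also write $\cD$ for the completely depolarizing channel, whose output is maximally mixed on $BE$.

\begin{remark}
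\label{rem:tele}
Suppose that the relay prepares $\Phi_{S'S''}$, transmits $S'$, measures $E$ in the computational basis, and applies to $S''$ the Pauli correction indexed by $y_1$. We call this \emph{receiving $S$}. Whenever $\cP$ acts, it teleports $S$ exactly into $S''$.
\end{remark}

\section{Coding}
\label{sec:coding}
A \emph{relay strategy} of length $n$ has a finite-dimensional quantum memory, initially uncorrelated with the other terminals. At time $i$, a channel maps the memory and $E_{i-1}$ to a new memory and $D_i$, where $E_0$ is trivial. Then $\cN$ maps $A_iD_i$ to $B_iE_i$.

\begin{definition}
A $(2^{nR},n,\varepsilon)$ code consists of a state on $A^n$ for each of at least $2^{nR}$ messages, a relay strategy, and a decoding POVM on $B^n$, with average error probability at most $\varepsilon$. The \emph{capacity} $C(\cN)$ is the supremum of the rates $R$ for which such codes exist for every $\varepsilon>0$ and all large $n$.

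The \emph{quantum capacity} $Q(\cN)$ is defined likewise. Alice prepares a state on $VA^n$, with at least $nR$ qubits in $V$, and Bob maps $B^n$ to $V'$ so that $VV'$ has fidelity at least $1-\varepsilon$.
\end{definition}

Since Alice receives nothing, all of her local operations can be performed in advance. We may therefore describe her encoder sequentially.

\begin{definition}
A \emph{start-up protocol} consists of a state on $VA^n$, a relay strategy, and a final channel from the relay's memory and $E_n$ to $V'$, where $V$ and $V'$ have $r$ qubits each. The \emph{start-up fidelity} $\sF(\cN)$ is the supremum of the fidelity of $VV'$ over all $n\ge0$ and all such protocols.
\end{definition}

No rate enters this definition, and $\sF(\cN)$ depends only on the relay marginal. For a fixed protocol, the fidelity is a polynomial in $\cN$. Hence $\sF$ is lower semicontinuous.

\begin{remark}
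Let $M$ be the uniform message of a code and $\widehat M$ its estimate. Then
\begin{align}
C(\cN)=\sup_n\ \sup_{\text{codes of length }n}\ \frac1n I(M;\widehat M).
\label{eq:multi}
\end{align}
Fano's inequality gives one direction. For the other, repeat a fixed code and apply Shannon's theorem to the channel from $M$ to $\widehat M$. Thus $C$ is also lower semicontinuous. In \cite[Def.~3]{Pereg}, the relay's memory at time $i$ has dimension $(\dim E)^{i-1}$. This gives the same capacity whenever $\dim E\geq2$, because a repeated code fits into that memory after a bounded idle period.
\end{remark}

\section{Main Results}
\label{sec:main}

\subsection{Capacity Gap}
Our first theorem holds for every type of noise.

\begin{theorem}
\label{thm:gap}
Let $0<\mu\le\frac1{100}$, let $\cK_{AD\to BE}$ be any channel, and let $\cN=(1-\mu)\cG+\mu\cK$. Exactly one of the following holds:
\begin{align}
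\sF(\cN)&=1, & C(\cN)&\ge1-h(4\mu), & Q(\cN^{\rep})&=1;
\label{eq:high}\\
\sF(\cN)&\le\theta, & C(\cN)&\le \sF(\cN)+2\mu, & Q(\cN^{\rep})&=0.
\label{eq:low}
\end{align}
\end{theorem}
Appendix~\ref{app:gap} contains the proof. We call $\cN$ \emph{self-starting} in case \eqref{eq:high} and \emph{stalled} in case \eqref{eq:low}.

\subsection{Depolarizing Noise}
\begin{theorem}
\label{thm:dep}
Let $\cN_t=(1-t)\cG+t\cD$ for $0\le t\le1$. There is a critical value $t^*$, with $\frac1{3d^2}<t^*\le\frac1d$, such that
\begin{align}
C(\cN_t)&\ge1-h(4/d), & Q(\cN_t^{\rep})&=1, &&\text{for }t<t^*,\\
C(\cN_t)&\le\frac12+\frac1{2r}, & Q(\cN_t^{\rep})&=0, &&\text{for }t\ge t^*.
\end{align}
The same holds, with the same $t^*$, for the Hadamard relay channels $(1-t)\cG+t\,\cU$.
\end{theorem}
See Appendix~\ref{app:dep} for the proof. For $r=7$, the capacity falls from above $0.79$ to below $0.58$. The two bounds tend to $1$ and $\frac12$ as $r\to\infty$. The critical channel $\cN_{t^*}$ is an interior point of the set of all channels.

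By an \emph{entropic formula}, we mean either $\mathsf R_1$ or $\limsup_n\mathsf R_n$, where
\begin{align}
\mathsf R_n(\cN)=\frac1n\sup_{\rho\in\mathcal S_n}
g\big(H(\Omega_1),\ldots,H(\Omega_p)\big).
\end{align}
Here $g$ is a fixed Lipschitz function, and $\mathcal S_n$ is a channel-independent set of states on $W_1\cdots W_qA^nD^n$, with no bound on the dimensions of the auxiliary systems $W_j$. Each $\Omega_j$ is a collection of systems from $W_1,\ldots,W_q,B^n,E^n$, and the entropies are evaluated on $\cN^{\otimes n}(\rho)$.

\begin{corollary}
\label{cor:formula}
Every entropic formula $\mathsf R$ satisfies
\begin{align}
\sup_{0\le t\le1}|\mathsf R(\cN_t)-C(\cN_t)|\ge\tfrac12\big(1-h(4/d)-\theta\big)>0
\end{align}
on each of the two families in Theorem~\ref{thm:dep}.
\end{corollary}

\begin{remark}
The partial decode-forward bound and the Hadamard formula of \cite{Pereg} are entropic formulas, as are their regularizations. The converse for Hadamard channels in \cite[Th.~3]{Pereg} describes the relay by its classical record of past outcomes. Our relay also keeps the quantum system $S''$, as the general code definition there permits. That formula therefore does not extend to relays with quantum memory.
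\end{remark}

\subsection{Stability of the Discontinuity}
\begin{theorem}
\label{thm:wall}
Let $\frac2d\le\mu\le\frac1{100}$, and put $\Delta=1-h(4\mu)-\theta-2\mu>0$. Let $\mathfrak C$ be either the set of all channels from $AD$ to $BE$ or the class $\mathfrak H$, and let
\begin{align}
\mathfrak B=\{(1-\mu)\cG+\mu\cK:\ \cK\in\mathfrak C\}.
\end{align}
\begin{enumerate}
\item The convex set $\mathfrak B$ contains a nonempty open set of self-starting channels. It also contains a nonempty open set of stalled channels on which
\begin{align}
C(\cN)\le\frac3{\mu d}+2\mu.
\label{eq:tiny}
\end{align}
\item Let $\gamma:[0,1]\to\mathfrak B$ be a continuous path from a stalled channel to a self-starting one. There is $s^*<1$ such that $C(\gamma(s))\ge C(\gamma(s^*))+\Delta$ for all $s>s^*$.
\item The interior points of $\mathfrak B$ at which $C|_{\mathfrak C}$ is discontinuous form a set of Hausdorff dimension at least $\dim\mathfrak C-1$.
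\item For every $\varepsilon>0$ there is an integer $m=m(r,\mu,\varepsilon)$ with the following property. If Alice and the relay initially share $m$ EPR pairs, then every channel in $\mathfrak B$ has a $(2^{nR},n,\varepsilon)$ code for every $R<1-h(4\mu)$ and all large $n$.
\end{enumerate}
\end{theorem}
The theorem is proved in Appendix~\ref{app:wall}. With $\mu=d^{-1/2}$ and $r\to\infty$, the bound \eqref{eq:tiny} tends to $0$, the rate in part 4) tends to $1$, and $\Delta$ tends to $\frac12$.

\begin{remark}
The number $m$ does not depend on $n$. Thus any number of initial EPR pairs that tends to infinity, however slowly, gives vanishing error at every rate below $1-h(4\mu)$. In the language of edge removal, a qubit link of rate zero from Alice to the relay can be worth almost one bit per channel use, on an open set of channels.
\end{remark}

\subsection{Continuity and Classical Relay Channels}
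We say that one terminal can send qubits, or bits, to another \emph{at a positive rate} if $O(\ell)$ uses of $\cN$ simulate the noiseless transmission of $\ell$ qubits, or bits, with diamond-norm error tending to zero.

\begin{theorem}
\label{thm:cont}
Let $\mathfrak C$ be a convex set of relay channels, on arbitrary fixed systems, whose output $B$ is classical. Let $\cN$ be an interior point of $\mathfrak C$. Suppose that over $\cN$,
\begin{enumerate}
\item Alice can send qubits to the relay at a positive rate, and
\item the relay can send bits to Bob at a positive rate.
\end{enumerate}
Then $C|_{\mathfrak C}$ is continuous at $\cN$. If the input $A$ is classical throughout $\mathfrak C$, then bits suffice in condition 1).
\end{theorem}

\begin{corollary}
\label{cor:classical}
Fix four finite alphabets, each with at least two letters. The capacity of the classical relay channel is continuous at every point of a dense, open, path-connected set of transition matrices.
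\end{corollary}
Both statements are proved in Appendix~\ref{app:cont}. Hence, in the classical model, any two nonempty open sets of channels are joined by a path along which the capacity is continuous. The proof also gives this within any convex set with nonempty interior, in contrast to Theorem~\ref{thm:wall}.

\section{Examples}
\label{sec:ex}
The following channels are analyzed in Appendix~\ref{app:ex}.

\begin{example}[Qubit relay]
\label{ex:qubit}
A discontinuity occurs already when $A=XTS$ consists of three qubits, and $D=T'$ and $E$ are single qubits. The channel measures $TT'$ in the Bell basis, and so obtains a Pauli operator $\sigma$, with $\sigma=\identity$ for the EPR state. If $\sigma=\identity$, Bob receives the value of $X$ in the computational basis. Otherwise he receives a uniform bit. The relay receives $S$, unchanged with probability $\delta$, and with $\sigma$ applied otherwise. Then
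\begin{align}
C=\begin{cases}\frac12,&\delta=0,\\ 1,&0<\delta\le1.\end{cases}
\end{align}
This example relies on preserving one EPR pair without any error. The gated channel returns a surplus of entanglement, which pays for error correction.
\end{example}

\begin{example}[Side link]
\label{ex:side}
Take $(1-\mu)\cG+\mu\,\cU$ with $\frac1d\le\mu\le\frac1{100}$, and add a parallel qubit link from Alice to the relay. Denote the combined channel by $\cN$. If the link erases with probability $p$, then
\begin{align}
Q(\cN^{\rep})=\begin{cases}1,&p<\frac12,\\ 0,&p\ge\frac12.\end{cases}
\end{align}
If the link instead applies a phase flip with probability $p$, then $C(\cN)\ge1-h(4\mu)$ for $p<\frac12$, while $C(\cN)\le\frac2{\mu d}$ at $p=\frac12$. The jump in $C$ can thus be arbitrarily close to the entire range $[0,1]$.
\end{example}

\section{Summary and Discussion}
\label{sec:disc}

\subsection{Memory in a memoryless channel}
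The relay feeds its outputs back into the channel. Entanglement between Alice and the relay thereby becomes a state variable of the communication system, and Theorem~\ref{thm:wall} shows that its initial value can matter for all time. The performance of any fixed protocol is continuous in the channel. Consequently, the time needed to exceed any fixed fidelity above $\theta$ diverges as $t$ increases to $t^*$. The capacity does not charge for this time.

\subsection{Quantum repeaters}
In the model $\cN^{\rep}$, the second hop is noiseless. Yet two arbitrarily close first hops can give end-to-end rates of zero and one qubit per use. This conclusion concerns a relay with a noiseless quantum memory and no backward link to Alice. The no-cloning argument does not apply when such a link is present.

\subsection{Open questions}
We have not determined $t^*$ or the exact capacity of a stalled channel. We do not know whether a jump of nearly one bit, as in Example~\ref{ex:side}, can occur for a qubit destination at a channel with a positive definite Choi matrix. Our construction uses a joint measurement on $A$ and $D$, so it leaves continuity open for the channels with orthogonal receiver components in \cite{Pereg}. Finally, Corollary~\ref{cor:classical} does not settle continuity at the remaining classical channels.

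\appendices

\section{Information Theoretic Tools}
\label{app:tools}

\subsection{Known Results}
\begin{lemma}[Hashing \cite{BDSW,DW}]
\label{lem:hash}
If $I(V\rangle V')_\rho>0$, then any given number of EPR pairs can be produced to any given accuracy from finitely many copies of $\rho_{VV'}$, by local operations and a finite classical message from the holder of $V$ to the holder of $V'$.
\end{lemma}

\begin{lemma}[Gilbert--Varshamov bounds]
\label{lem:gv}
Let $0<\mu\le\frac1{100}$. For all large $\ell$, there exist
\begin{enumerate}
\item a binary code of length $\ell$ with at least $2^{\ell(1-h(4\mu))}$ words and distance greater than $4\mu\ell$;
\item a quantum code of length $\ell$ that encodes at least $3\ell/5$ qubits and exactly corrects arbitrary errors on at most $\ell/50$ qubits.
\end{enumerate}
\end{lemma}
The first code is obtained by greedy selection. The second follows from \cite{CRSS}, where stabilizer codes of relative distance $\delta$ are shown to exist at all rates below $1-h(\delta)-\delta\log3$. This number exceeds $0.63$ at $\delta=\frac1{20}$.

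\begin{lemma}[Output entropy \cite{LS}]
\label{lem:LS}
If two channels with output dimension $b$ satisfy $\|\cN-\cN'\|_\diamond\le\eta\le\frac12$, then for every reference system and input state $\rho$,
\begin{align}
\big|H\big((\mathrm{id}\otimes\cN^{\otimes n})(\rho)\big)
-H\big((\mathrm{id}\otimes\cN'^{\otimes n})(\rho)\big)\big|
\le n\big(4\eta\log b+2h(\eta)\big).
\end{align}
\end{lemma}

\subsection{Extendibility}
Let $V,V^{[1]},\ldots,V^{[k]}$ have $r$ qubits each, and put $P_j=\Phi_{VV^{[j]}}$. We use the standard monogamy bound (see \cite{JV}),
\begin{align}
\sum_{j=1}^kP_j\le\Big(1+\frac{k-1}d\Big)\identity.
\label{eq:mono}
\end{align}
To verify it, note that $P_jP_lP_j=d^{-2}P_j$ for $j\ne l$, so $\|P_jP_l\|=1/d$. For the operator row $L=(P_1\ \cdots\ P_k)$, we have $\|\sum_jP_j\|=\|LL^\dagger\|=\|L^\dagger L\|$. The blocks of $L^\dagger L$ are $P_jP_l$, so its norm is at most that of the scalar matrix $(\|P_jP_l\|)_{j,l}$, which is $1+(k-1)/d$.

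\begin{lemma}
\label{lem:clone}
If the relay marginal of $\cN$ is $k$-extendible, then $\sF(\cN)\le\frac1k\big(1+\frac{k-1}d\big)$.
\end{lemma}
\begin{proof}
Fix a start-up protocol. Connect Alice to $k$ relays through $\widehat\cM$, and let each relay run the given strategy with its own memory. After each time $i$, the joint state of $VA_{i+1}\cdots A_n$ and the systems held by relay $j$ is the same as in the original protocol. This follows by induction. Local operations of the other relays do not affect this marginal, and by \eqref{eq:ext} the next channel use acts on it as $\cM$. Thus all $k$ final pairs $VV^{[j]}$ have the fidelity of the original protocol, and \eqref{eq:mono} applies.
\end{proof}

\begin{lemma}
\label{lem:gate}
Let $0\le\nu\le1$.
\begin{enumerate}
\item The relay marginal of $(1-\nu)\cG+\nu\,\cU$ is $k$-extendible for every positive integer $k\le1+\nu d$.
\item For every channel $\cK'$, the relay marginal of $(1-\frac1k)\,\cU+\frac1k\cK'$ is $k$-extendible.
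\end{enumerate}
\end{lemma}
\begin{proof}
For part 1), write $D^{[j]}=T^{[j]}S^{[j]}$, and let $\Lambda_j=(1-\nu)\Phi_{TT^{[j]}}$. By \eqref{eq:mono},
\begin{align}
\sum_{j=1}^k\Lambda_j\le(1-\nu)(1+\nu)\identity\le\identity.
\end{align}
Complete these operators to a POVM with an additional outcome $0$, and measure it. On outcome $j\ge1$, measure $X$ and $SS^{[j]}$ as in $\cP$, and write the result in $E^{[j]}$. Give an independent uniform string to every other relay, and to all relays on outcome $0$. Relay $j$ then receives the output of $\cP$ with effect $\Lambda_j$, and a uniform string with effect $\identity-\Lambda_j$. This is the required marginal.

For part 2), choose $j$ uniformly, apply $\Tr_B\circ\cK'$ to $AD^{[j]}$, and give uniform strings to the other relays.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap} (Capacity Gap)}
\label{app:gap}
In this appendix, $\cN=(1-\mu)\cG+\mu\cK$. We call a channel use \emph{noisy} if $\cK$ acts. These events are independent, have probability $\mu$, and do not depend on the inputs. The terminals are not told which uses are noisy.

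\subsection{Converse}
\begin{lemma}
\label{lem:conv}
For every $\mu\in[0,1]$, we have $C(\cN)\le\sF(\cN)+2\mu$. If $\cK\in\{\cD,\cU\}$, then $C(\cN)\le\sF(\cN)$. Moreover, $Q(\cN^{\rep})>0$ implies $\sF(\cN)=1$.
\end{lemma}
\begin{proof}
Fix a code with uniform message $M$, and let $f_i$ be the fidelity of $T_iT'_i$ just before use $i$. Stopping the code at that point gives a start-up protocol of length $i-1$. Hence $f_i\le\sF(\cN)$.

For the analysis, append a classical flag $Z_i$ that indicates whether use $i$ is noisy, passes, or fails. Failure has probability $(1-\mu)(1-f_i)$. Given failure, $B_i$ is a uniform bit in product with $MB^{i-1}$, so its conditional entropy is $1$. Given a pass, $B_i$ is classical, so its conditional entropy is nonnegative. Given a noisy use, it is at least $-1$. By strong subadditivity,
\begin{align}
H(B_i|MB^{i-1})\ge H(B_i|MB^{i-1}Z_i)
\ge(1-\mu)(1-f_i)-\mu\ge1-\sF(\cN)-2\mu.
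\label{eq:step}
\end{align}
Since $H(B^n)\le n$, the chain rule gives $I(M;B^n)\le n(\sF(\cN)+2\mu)$. Data processing and \eqref{eq:multi} prove the first claim. If $\cK\in\{\cD,\cU\}$, a noisy use also has conditional entropy $1$. The lower bound in \eqref{eq:step} then improves to $1-\sF(\cN)$.

If $Q(\cN^{\rep})>0$, Alice and Bob can obtain $r$ EPR pairs with fidelity arbitrarily close to $1$. The relay can keep the qubits that it would have sent through the pipe, and apply Bob's decoder itself. This is a start-up protocol with the same fidelity.
\end{proof}

\subsection{Fidelity Threshold}
\begin{lemma}
\label{lem:start}
Let $\mu\le\frac1{100}$ and $\sF(\cN)>\theta$. Then Alice and the relay can produce any given number of EPR pairs to any given accuracy with finitely many uses of $\cN$. In particular, $\sF(\cN)=1$.
\end{lemma}
\begin{proof}
Some start-up protocol produces a state $\rho_{VV'}$ with fidelity $f>\theta$. Repetition gives as many independent copies as desired.

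We first obtain forward classical communication. To send a bit $x$, the transmitters submit a fresh copy of $\rho$ as $TT'$, the state $\ket{x}$ as $X$, and fixed states as $S$ and $S'$. The relay measures the first qubit of $E$. For either value of $x$, the outcome equals $x$ with probability at least
\begin{align}
(1-\mu)\Big(f+\frac{1-f}2\Big)\ge\frac{99}{100}\cdot\frac34>\frac12.
\end{align}
Independent repetitions and a majority vote thus deliver any finite message with arbitrarily small error.

On each of a further set of copies, Alice applies a uniformly random $r$-qubit Pauli operator to $V$. She sends its label to the relay, which applies the complex conjugate to $V'$. After the label is discarded, the state is diagonal in the Bell basis and still has fidelity $f$. Its marginal on $V'$ is maximally mixed, so
\begin{align}
I(V\rangle V')\ge r-h(f)-(1-f)\log(d^2-1)\ge r(2f-1)-1>0.
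\end{align}
Apply Lemma~\ref{lem:hash}, sending the classical message as above.
\end{proof}

\subsection{Code Construction and Error Analysis}
\begin{lemma}
\label{lem:run}
Let $0<\mu\le\frac1{100}$ and $\varepsilon>0$. There is $m=m(r,\mu,\varepsilon)$ such that, with $m$ initial EPR pairs between Alice and the relay, the following hold for every $\cK$ as $n\to\infty$. Over $n$ uses of $\cN$, Alice can send $(1-o(1))\,n(1-h(4\mu))$ bits to Bob with error probability at most $\varepsilon$. Over $n$ uses of $\cN^{\rep}$, Alice and Bob can obtain $(1-o(1))\,n$ EPR pairs with fidelity at least $1-\varepsilon$.
\end{lemma}
\begin{proof}
Choose $\ell_0\ge20$ such that Lemma~\ref{lem:gv} applies for all $\ell\ge\ell_0$, and
\begin{align}
\sum_{\ell\ge\ell_0}e^{-2\mu^2\ell}\le\varepsilon.
\label{eq:sum}
\end{align}
Set $m=r\ell_0$. We use consecutive blocks of lengths $\ell_0,\ell_0+1,\ell_0+2,\ldots$. At the start of a block of length $\ell$, the transmitters are meant to hold a stock of $r\ell$ EPR pairs.

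\emph{Encoding.} Alice prepares $r(\ell+1)$ local EPR pairs for the next stock, and $\ell+1$ more for Bob. She encodes one half of each pair into $2r$ copies of the quantum code of length $\ell$, padding with $\ket0$. There is enough room, because
\begin{align}
2r\cdot\frac{3\ell}5\ge(r+1)(\ell+1)\qquad\text{for }r\ge7,\ \ell\ge20.
\end{align}
The $i$th qubits of these $2r$ code blocks form $S_i$. She also selects a word $x^\ell$ of the binary code according to the current part of her message. At position $i$, she transmits $\ket{x_i}$ as $X_i$, her halves of $r$ stock pairs as $T_i$, and $S_i$.

\emph{Relay encoding.} The relay transmits the matching halves of the stock pairs as $T'_i$, and receives $S_i$ as in Remark~\ref{rem:tele}. At the end of the block, it decodes the $2r$ quantum codes and keeps the new stock. Over $\cN^{\rep}$, it sends the other $\ell+1$ qubits through the pipe during the next block. Over $\cN$, it discards them.

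\emph{Decoding.} Over $\cN$, Bob measures his outputs in the computational basis and chooses a nearest codeword in each block.

\emph{Error analysis.} Call a block of length $\ell$ \emph{good} if it has at most $2\mu\ell$ noisy uses. By Hoeffding's inequality and \eqref{eq:sum}, all blocks are good with probability at least $1-\varepsilon$. Fix the message and any noise pattern for which all blocks are good. We show by induction that every stock is exact.

Suppose that the current stock is exact. At each position that is not noisy, the test passes with certainty, Bob receives $x_i$, and $S_i$ is teleported exactly. At a noisy position, the systems $X_iT_iT'_iS'_iS''_i$ are initially in a pure state, in product with everything else. The overall map from $S_i$ to the corrected $S''_i$ is therefore some quantum channel. Thus errors affect at most $2\mu\ell\le\ell/50$ known-in-the-analysis positions of each quantum code block. Every Kraus operator of the total error is a linear combination of tensor products of correctable errors, so all $2r$ code blocks are decoded exactly. The new stock and the pairs intended for Bob are exact. Being pure, they are in product with all other systems. Bob's measured word differs from $x^\ell$ in at most $2\mu\ell$ positions, so he decodes correctly as well.

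Within $n$ channel uses, every block has length $O(\sqrt n)$. The unused tail and the one-block delay of the pipe cost $O(\sqrt n)$ uses, which gives the stated rates.
\end{proof}

\subsection{Conclusion}
If $\sF(\cN)\le\theta$, Lemma~\ref{lem:conv} gives \eqref{eq:low}. Otherwise, fix $\varepsilon>0$. By Lemma~\ref{lem:start}, $\sF(\cN)=1$, and a number of uses independent of $n$ produces the $m$ pairs of Lemma~\ref{lem:run} to within trace distance $\varepsilon$. Running that code afterwards gives error at most $2\varepsilon$ at the same asymptotic rates. Hence $C(\cN)\ge1-h(4\mu)$ and $Q(\cN^{\rep})\ge1$. Since the pipe carries one qubit per use, $Q(\cN^{\rep})=1$. \qed

\section{Proof of Theorem~\ref{thm:dep} and Corollary~\ref{cor:formula} (Depolarizing Noise)}
\label{app:dep}
The channels $\cD$ and $\cU$ have the same relay marginal, so the two families have the same start-up fidelity, which we denote by $\sF(t)$. This function is nonincreasing. Indeed, for $t<t'$, the relay can simulate the marginal at $t'$ by replacing its output with a uniform string with probability $(t'-t)/(1-t)$.

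Consider the following \emph{recycling protocol}. The transmitters hold registers $V,V'$, initially in any product state, and submit them as $T,T'$. Alice prepares $r$ fresh EPR pairs. She keeps their first halves as the new $V$, and places the second halves in the first $r$ qubits of $S$, padding with $\ket0$. The relay receives $S$, and takes the first $r$ qubits as the new $V'$.

Let $f_i$ be the fidelity after $i$ such steps. With probability $(1-t)f_i$, the next use is not noisy and passes the test, and the new state is $\Phi_{VV'}$. In every other case, the channel discards $S$ and $S'$, and the new state is maximally mixed. Therefore
\begin{align}
f_{i+1}=(1-t)f_i+\frac{1-(1-t)f_i}{d^2},
\qquad
\lim_{i\to\infty}f_i=\frac1{1+t(d^2-1)}.
\end{align}
It follows that $\sF(\frac1{3d^2})\ge\frac34>\theta$. On the other hand, Lemmas~\ref{lem:clone} and \ref{lem:gate} with $k=2$ give $\sF(\frac1d)\le\frac12+\frac1{2d}<\theta$. By monotonicity and lower semicontinuity,
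\begin{align}
\{t:\sF(t)>\theta\}=[0,t^*),\qquad \frac1{3d^2}<t^*\le\frac1d.
\end{align}

For $t<t^*$, apply Theorem~\ref{thm:gap} with $\mu=1/d$ and $\cK=(1-td)\cG+td\,\cD$, or with $\cU$ in place of $\cD$. For $t\ge t^*$, Lemma~\ref{lem:conv} gives $C(\cN_t)\le\sF(t)\le\theta$ and $Q(\cN_t^{\rep})=0$. This proves the theorem.

For the corollary, apply Lemma~\ref{lem:LS} to two nearby channels and to their marginals. It shows that the functions $\frac1nH(\Omega_j)$ have a modulus of continuity in the channel that is independent of $n$, $\rho$, and the auxiliary dimensions. Hence an entropic formula is either infinite everywhere or continuous. A continuous function cannot approximate a jump to within less than half its height. \qed

\section{Proof of Theorem~\ref{thm:wall} (Stability)}
\label{app:wall}
Note that $\Delta\ge1-h(0.04)-\frac47-0.02>0$. In both cases, $\mathfrak C$ is convex and contains $\cG$, $\cP$, and $\cU$.

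\emph{Part 1).} First let $\cK=\frac34\cP+\frac14\cK'$, with $\cK'\in\mathfrak C$ arbitrary. The channel $\cP$ teleports $S$ regardless of the state of $TT'$. The recycling protocol of Appendix~\ref{app:dep} thus satisfies
\begin{align}
f_{i+1}\ge(1-\mu)f_i+\tfrac34\mu.
\end{align}
Hence $\sF(\cN)\ge\frac34>\theta$, and the channel is self-starting.

Next, put $k=1+\lfloor\mu d/2\rfloor\ge2$, and let $\cK=(1-\frac1{2k})\,\cU+\frac1{2k}\cK'$, again with $\cK'\in\mathfrak C$ arbitrary. With $\nu=\mu/(2-\mu)\ge\mu/2$,
\begin{align}
\cN=\Big(1-\frac\mu2\Big)\big[(1-\nu)\cG+\nu\,\cU\big]
+\frac\mu2\Big[\Big(1-\frac1k\Big)\cU+\frac1k\cK'\Big].
\end{align}
By Lemma~\ref{lem:gate}, both bracketed channels have $k$-extendible relay marginals. Lemma~\ref{lem:clone} gives $\sF(\cN)<1$, so $\cN$ is stalled. It also gives
\begin{align}
\sF(\cN)\le\frac1k+\frac1d\le\frac3{\mu d},
\end{align}
and \eqref{eq:tiny} follows from \eqref{eq:low}. As $\cK'$ varies, each of the two families is a translate of a positive multiple of $\mathfrak C$. Each therefore has nonempty interior.

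\emph{Part 2).} The stalled channels form a closed subset of $\mathfrak B$, since $\sF$ is lower semicontinuous. Let $s^*$ be the largest $s$ for which $\gamma(s)$ is stalled. Then $s^*<1$, and $\gamma(s)$ is self-starting for every $s>s^*$. Theorem~\ref{thm:gap} gives the claim.

\emph{Part 3).} Fix a Euclidean metric on the affine hull of $\mathfrak C$. By part 1), there are an open ball $\mathfrak O$ of stalled channels and a translate $\mathfrak O+v$ of self-starting channels. For each $\cN\in\mathfrak O$, the segment from $\cN$ to $\cN+v$ lies in the interior of $\mathfrak B$. It contains a discontinuity by part 2). The orthogonal projection of the set of interior discontinuities along $v$ thus contains a ball of dimension $\dim\mathfrak C-1$. Projection does not increase Hausdorff dimension.

\emph{Part 4).} This is Lemma~\ref{lem:run}. \qed

\section{Proof of Theorem~\ref{thm:cont} and Corollary~\ref{cor:classical} (Continuity)}
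\label{app:cont}
Lower semicontinuity follows from \eqref{eq:multi}. Fix $\delta\in(0,1)$. Since $\cN$ is an interior point, every $\cN'\in\mathfrak C$ sufficiently close to it can be written as $\cN'=(1-\delta)\cN+\delta\cK$ with $\cK\in\mathfrak C$. It suffices to show that
\begin{align}
C(\cN')\le(1+c\delta)\,C(\cN),
\label{eq:usc}
\end{align}
where $c$ depends only on $\cN$.

Fix a code of length $n$ for $\cN'$. Let $W$ be the induced classical channel from $M$ to $\widehat M$, and let $0<R<I(M;\widehat M)/n$. By Shannon's theorem, $\ell$ uses of $W$ convey $\ell nR$ bits with vanishing error as $\ell\to\infty$. We simulate these $\ell$ runs of the code over $\cN$, advancing all of them together through the steps $i=1,\ldots,n$.

Mark each pair of a run and a step independently with probability $\delta$. For now, the marks are known to all terminals. In step $i$, each unmarked run uses $\cN$ once. For the marked runs, Alice sends her inputs $A_i$ to the relay, using condition 1). The relay applies $\cK$ to each $A_iD_i$ locally and keeps $E_i$. It then sends the classical outputs $B_i$ to Bob, using condition 2). If $A$ is a classical input, Alice measures it first and sends bits.

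If these transmissions were perfect, averaging over the marks would give exactly $W^{\otimes\ell}$. With probability tending to one, each of the $n$ steps has at most $2\delta\ell$ marked runs. In that event, after padding to $\lceil2\delta\ell\rceil$ systems, each step takes at most $(1+c\delta)\ell$ uses of $\cN$ for large $\ell$. There are $2n$ auxiliary transmissions and $n$ is fixed, so their total error tends to zero. Some fixed choice of marks therefore meets the length bound and has vanishing error. This proves $C(\cN)\ge R/(1+c\delta)$, and \eqref{eq:usc} follows from \eqref{eq:multi}.

For the corollary, write the channel as $p(b,e|a,u)$, where $u$ is the relay input. Quantum codes give no advantage here, since the encoder induces a distribution on $a^n$ and the relay induces a classical causal strategy. The matrices with positive entries form the interior of the class. Alice can send bits to the relay at a positive rate unless $p(e|a,u)$ is independent of $a$ for every $u$. The relay can send bits to Bob at a positive rate unless $p(b|a,u)$ is independent of $u$ for every $a$. Each exception is an affine subspace of codimension at least two, because it imposes a separate constraint for each value of the other input. Removing two such subspaces from a nonempty convex open set leaves a dense, open, path-connected subset. \qed

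\section{Analysis of the Examples}
\label{app:ex}

\subsection{Qubit Relay}
Let Alice send half of a fresh EPR pair as $S$, and submit the half she kept in the previous use as $T$. Let the relay submit its previous output as $T'$. If the Pauli operator is omitted once, the shared state becomes an EPR pair. It remains one from then on, and Bob's channel is noiseless. The probability that this has not happened after $n_0$ uses is at most $(1-\delta)^{n_0}$. Thus $C=1$ for $\delta>0$.

Now let $\delta=0$, and write $\ket{\Phi_\sigma}$ for the Bell vector with label $\sigma$. After $X$ is discarded, the relay marginal has Kraus operators $L_\sigma=\sigma_{S\to E}\otimes\bra{\Phi_\sigma}_{TT'}$. Compare this with standard teleportation of $S$ using $TT'$ as the resource (cf.~\cite{BB}). Up to a phase, the Kraus operator for teleportation outcome $\tau$, including the correction, is $\frac12\sum_\sigma\chi(\tau,\sigma)L_\sigma$, where $\tau\sigma\tau=\chi(\tau,\sigma)\sigma$. The $4\times4$ matrix $\frac12\chi$ is unitary, so the two maps coincide.

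The relay marginal can therefore be implemented by local operations and classical communication, and Alice and the relay always share a separable state. A separable two-qubit state has fidelity at most $\frac12$. The entropy argument in \eqref{eq:step}, with $\mu=0$, gives $C\le\frac12$.

For achievability, run the protocol above for $\ell$ uses, starting from $\ket{00}_{TT'}$. The first Bell outcome is the identity or the phase flip, each with probability $\frac12$, and all later outcomes repeat it. The resulting channel on $\ell$ bits is noiseless with probability $\frac12$, and otherwise has a uniform output. Its mutual information for a uniform input is at least $\ell/2-1$. By \eqref{eq:multi}, $C\ge\frac12$.

\subsection{Side Link}
The proof of Lemma~\ref{lem:conv} is unchanged when a parallel link from Alice to the relay is present, with $\sF$ defined for the combined channel. The code of Lemma~\ref{lem:run} can ignore the link.

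For $p<\frac12$, the erasure and phase-flip links have positive quantum capacities, $1-2p$ and $1-h(p)$, respectively \cite{BDS,Wilde}. Either can thus supply the initial pairs of Lemma~\ref{lem:run} to any accuracy. This gives $C(\cN)\ge1-h(4\mu)$ and $Q(\cN^{\rep})=1$.

For $p\ge\frac12$, the erasure link is $2$-extendible, as the qubit can be handed to each of two receivers with probability $1-p$. Lemmas~\ref{lem:clone} and \ref{lem:gate} give $\sF(\cN)<1$, and hence $Q(\cN^{\rep})=0$. At $p=\frac12$, the phase-flip link is a measurement, whose outcome can be copied to any number of relays. Taking $k=1+\lfloor\mu d\rfloor$ gives
\begin{align}
C(\cN)\le\sF(\cN)\le\frac1k+\frac1d\le\frac2{\mu d}.
\end{align}

\end{document}
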